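# Coordinate Selection for Band-limited Convex Learning: Tight Limits for Deterministic Rules and a Randomized Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** In band-limited federated learning, only $K$ of the $d$ model coordinates change in each round, and selecting the largest coordinates of the aggregated gradient is often regarded as the ideal rule. We study arbitrary selection rules for convex losses in a noiseless model. The receiver sees the exact loss and a full subgradient at the current model, and pays for each coordinate that it changes. Let a minimizer have norm at most $R$, and let $\epsilon$ be the target optimality gap. When $d$ exceeds a fixed polynomial in the inverse normalized accuracy, we show that the best deterministic rule needs $\Theta(dG^2R^2/\epsilon^2)$ coordinate updates for $G$-Lipschitz losses and $\Theta(d\sqrt{LR^2/\epsilon})$ for $L$-smooth losses. Thus top-$K$ selection, with any memory or momentum, is no better in the worst case than round robin. We then show that randomization helps. A method that changes one coordinate per round minimizes every Lipschitz convex loss with $\tilde O(dGR/\epsilon)$ updates, in every dimension. For maxima of polynomially many affine functions, a second method removes the slowdown due to the band limit once $K=\tilde\Omega(\sqrt d\,GR/\epsilon)$. Finally, in high dimension every randomized rule needs $\tilde\Omega(d(GR/\epsilon)^{2/3})$ updates for general Lipschitz convex losses. The gap between the randomized exponents $2/3$ and $1$ remains open.

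## I. Introduction

Edge devices that train a shared model over a wireless link usually have far fewer subcarriers than the model has parameters. A natural response is to change only $K$ of the $d$ coordinates per round and keep the rest of the update in memory. The band-limited coordinate descent (BLCD) algorithm of Zhang, Li and Dedeoglu [1] does this with over-the-air computing. Its authors ask which coordinates should be sent. They regard the top $K$ coordinates of the summed gradient as the best choice, and adopt uniform selection because it is cheaper to coordinate.

In this paper, we set aside the cost of coordination and ask what selection itself can achieve. The receiver is given the whole aggregated gradient in every round, as an ideal top-$K$ rule requires. It may use unlimited memory and computation. Its only constraint is that the model, at which gradients are evaluated, changes in few coordinates at a time.

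Three questions arise: 1) Can a well-informed rule avoid the factor $d/K$ lost by updating the coordinates in turn? 2) Is the greedy rule, or any deterministic rule, the best possible? 3) How much of the slowdown is unavoidable?

Our contributions are the following. All of them concern convex losses and exact, noiseless gradients.

- We determine the update complexity of deterministic rules up to constants, for Lipschitz and for smooth losses, in polynomially large dimension. For every $K$, it is the classical iteration count multiplied by $d$.

- We give a randomized method that needs $\tilde O(dGR/\epsilon)$ single-coordinate updates for every Lipschitz convex loss. In the same dimensions, this is fewer than any deterministic rule needs by a factor $GR/\epsilon$, up to logarithms in $d$ and $GR/\epsilon$.

- For maxima of affine functions, which include the hard instances for deterministic rules, we show that randomization also saves rounds when $K$ is large.

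- We prove that, in polynomially large dimension, no randomized rule can do with fewer than $\tilde\Omega(d(GR/\epsilon)^{2/3})$ updates for Lipschitz losses.

## II. Related Work

Analyses of error feedback [2], [3] treat top-$K$ and random-$K$ selection through the same contraction factor $K/d$. For nonsmooth convex losses, [3] obtains the error $O(GR\sqrt{d/(KT)})$ after $T$ rounds, and block mirror descent [4] has the same order. Both correspond to $O(dG^2R^2/\epsilon^2)$ updates. Smoothing gives faster rates when the loss has an explicit structure [5]. To our knowledge, no better black-box bound was known in high dimension. Sketching [6] can locate the top coordinates of a sum, which is the knowledge that we grant for free.

For smooth losses, particular rules have been compared in [7]–[10]. Lower bounds for compressed methods [11]–[13] prescribe a random sparsifier and assume zero-respecting algorithms. Lower bounds for over-the-air optimization [14] limit the information that reaches the receiver. Neither approach covers a receiver that sees every gradient. Quadratic examples cannot help either, since such a receiver identifies a quadratic after $d$ single-coordinate moves.

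Our lower bounds start from the classical functions of [15], [16], with dead zones as in [17]. A subspace penalty appears in the memory lower bounds of [18], and Lipschitz extension of a sparse decoder in [19]. Our first method borrows its event rates from rejection-free and Zig-Zag samplers [20], [21]. It also draws on low-temperature sampling [22], restarted Hamiltonian descent [23], and the use of an invariant law to keep a sum of vectors small [24]. Our second method uses randomized rounding [25].

## III. Band-limited Descent with Arbitrary Coordinate Selection

### A. Learning Model

The devices hold losses whose average $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$ with $\|x^*\|\le R$. Norms are Euclidean unless marked, and $f^*=f(x^*)$. We consider two classes:

- $\mathcal F_G$, in which $f$ is $G$-Lipschitz;
- $\mathcal F_L$, in which $\nabla f$ is $L$-Lipschitz.

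An instance consists of $f$ and a fixed measurable choice of a subgradient at each point. For a target gap $\epsilon$, write
$$\kappa=GR/\epsilon,\qquad \kappa_L=LR^2/\epsilon .$$

### B. Update Complexity

**Definition 1.** A *method* starts at $w_0=0$. In round $t$ it receives $f(w_t)$ and the subgradient at $w_t$. It then chooses $w_{t+1}$ as an arbitrary function of the history and, if it is randomized, of a random seed. Its *cost* is the total number of coordinate changes, $\sum_t\|w_{t+1}-w_t\|_0$. Its answer is its last model.

Let $N_{\rm det}$ be the smallest cost budget with which a deterministic method guarantees a gap of at most $\epsilon$ on the whole class. Let $N_{\rm rand}$ be the smallest budget with which a randomized method does so with probability at least $2/3$ on each instance.

A method with $K$ subcarriers changes at most $K$ coordinates per round. With exact gradients and no channel noise, the BLCD update is of this kind for every selection rule. Returning another point, such as the average of the iterates, adds at most $d$ to the cost.

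Throughout, $c$ and $C$ denote positive absolute constants, and $a_\pm=\max(\pm a,0)$.

## IV. Impact of the Band Limit on Deterministic Selection

**Theorem 1.** *There is an absolute constant $C$ for which the following hold.*

*(a) If $\kappa\ge C$ and $d\ge C\kappa^6\ln\kappa$, then $N_{\rm det}=\Theta(d\kappa^2)$ on $\mathcal F_G$. The lower bound holds already for maxima of $O(d\kappa^2)$ affine functions.*

*(b) If $\kappa_L\ge C$ and $d\ge C\kappa_L^{3/2}\ln\kappa_L$, then $N_{\rm det}=\Theta(d\sqrt{\kappa_L})$ on $\mathcal F_L$.*

The upper bounds come from the subgradient and accelerated gradient methods [16], at cost $d$ per step. For the lower bounds, we place the minimizer in a subspace that is far from all sparse vectors. After the method has chosen a small fraction of the coordinates, the adversary replaces its current direction by one that vanishes on those coordinates. The replacement acts identically on the subspace and is almost invisible at earlier models. The proofs are in Appendices A–C.

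**Corollary 1.** *Under the same conditions, for every $1\le K\le d$, the optimal number of rounds for deterministic methods with $K$ subcarriers is $\Theta(\frac dK\kappa^2)$ on $\mathcal F_G$ and $\Theta(\frac dK\sqrt{\kappa_L})$ on $\mathcal F_L$.*

*Proof.* A method with $T$ rounds has cost at most $KT$. Conversely, any step can be carried out in $\lceil d/K\rceil$ rounds. ∎

**Remarks.**

- The matching method updates the coordinates in a fixed order. In the worst case, knowing which coordinates are largest is therefore worth only a constant factor.
- The nonsmooth rate of top-$K$ with error feedback in [3] is optimal among deterministic methods in these dimensions.
- The hard instance depends on the method. It says nothing about a rule whose seed is drawn after the loss is fixed, which is the case we study next.

## V. Faster Descent via Randomized Selection

We rescale so that $G=R=1$, and hence $\epsilon=1/\kappa$.

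### A. Coordinate Flights (Scheme 1)

Scheme 1 works with the penalized loss
$$F(w)=f(w)-f^*+(\|w\|-1)_+ .$$
This function is convex and $2$-Lipschitz, with $F(x^*)=0$ and $F(0)\le1$. The method can compute a subgradient $g(w)$ of $F$ and can compare values of $F$ without knowing $f^*$.

As in error feedback, a memory $r\in\mathbb R^d$ accumulates negative subgradients. Here the memory is not emptied when a coordinate is updated. It determines which coordinate moves and in which direction. For a temperature $\theta>0$, put $e^j=\operatorname{sgn}(r_j)e_j$ and
$$h_j^\pm(w,r)=\frac1\theta\Big(|r_j|+d^{-1/2}+\langle g(w),e^j\rangle_\pm\Big).\tag{1}$$

**Algorithm 1** (one phase, with input $\bar w$ and level $\Delta\in(0,1]$).

1. Set $\theta=\Delta/\big(C_2d\ln(C_2/\Delta)\big)$ with $C_2=30000$, and set $\tau=50/\Delta$.
2. Draw $w$ uniformly from the ball of radius $\Delta/400$ around $\bar w$. Independently draw $r\sim\mathcal N(0,(\theta/\Delta)I)$.
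3. Run a virtual clock from $0$ to $\tau$. While $w$ is at rest, let $\dot r=-g(w)$.
4. Coordinate $j$ *takes off* at rate $\Delta|r_j|\,h_j^-(w,r)$. The clock and $r$ are then frozen, and $w$ moves to $w+\ell e^j$, where
$$\mathbb P(\ell>x)=\exp\Big(-\int_0^xh_j^+(w+ye^j,r)\,dy\Big).$$
5. Return the point with the smallest $F$ among $\bar w$ and the resting points.

Scheme 1 starts from $\bar w=0$ and runs phases with $\Delta=1,\,0.98,\,0.98^2,\dots$ until $\Delta\le\epsilon/10$. Each phase starts from the output of the previous one. The flight length $\ell$ can be sampled exactly with few oracle calls, as shown in Lemma 5.

**Theorem 2.** *For every $d\ge1$ and $\kappa\ge2$, Scheme 1 gives*
$$N_{\rm rand}\le C\,d\,\kappa\,\ln\kappa\,\ln(2d)\qquad\text{on }\mathcal F_G,$$
*while changing one coordinate per round.*

The rates in (1) keep the density of $(w,r)$ below a multiple of $e^{-H/\theta}$, where $H=F(w)+\frac\Delta2\|r\|^2$. Hence $H$ can hardly increase. Convexity then forces the memory to hold a fixed share of $H$ on average, so $F$ drops by a constant factor in each phase. The proof is in Appendix D.

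**Remarks.**

- The memory stays bounded in mean square. The average subgradient therefore has norm $O(1/\tau)$ after $\tilde O(d\tau)$ updates. Independent errors would average out only as $1/\sqrt\tau$.
- In the dimensions of Theorem 1(a), Scheme 1 saves a factor of order $\kappa/(\ln\kappa\ln d)$ in updates over every deterministic rule.
- The scheme is sequential. Compared with deterministic methods that use $K$ subcarriers, it saves rounds only when $K$ is below that factor.

### B. Random Rounding for Many Subcarriers (Scheme 2)

Scheme 2 keeps a virtual iterate $x_t$ in the unit ball. It obtains the model $w_t$ by rounding each coordinate of $x_t$, independently and without bias, to a neighboring point of a grid $\lambda\mathbb Z$. It then takes a projected subgradient step from $x_t$, using the subgradient at $w_t$.

**Theorem 3.** *Let $\kappa\ge2$, and let $f\in\mathcal F_G$ be a maximum of at most $n$ affine functions, with $n$ known. With $K$ subcarriers, Scheme 2 reaches gap $\epsilon$ with probability at least $2/3$ in*
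$$O\Big(\kappa^2\Big(1+\frac{\kappa\sqrt{d\ln(n\kappa)}}{K}\Big)\Big)\ \text{rounds}.$$

The proof is in Appendix E. For $K\ge\kappa\sqrt{d\ln(n\kappa)}$, this is the order of the subgradient method without a band limit. On the class of Theorem 1(a), it improves on every deterministic rule by a factor of order $\min\{d/K,\ \sqrt{d/\ln d}/\kappa\}$.

## VI. A Limit for Randomized Selection

Randomization cannot reduce the cost on general Lipschitz losses to a bounded number of passes over the coordinates.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, if $\kappa\ge C$ and $d\ge C\kappa^3$, then*
$$N_{\rm rand}\ge c\,d\,\kappa^{2/3}/\ln\kappa\qquad\text{on }\mathcal F_G .$$

The hard loss is the maximum of a hidden chain and a penalty for leaving a subspace. A sparse move raises the penalty faster than it exposes the next link of the chain. The proof is in Appendix F.

## VII. Conclusions

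We studied coordinate selection for convex learning when the receiver has exact, full gradient information. In high dimension, every deterministic rule loses the factor $d/K$ in the worst case, so top-$K$ selection is no better than round robin. For nonsmooth losses, randomization reduces the exponent of $1/\epsilon$ in the number of updates from $2$ to at most $1$, and cannot reduce it below $2/3$.

The exact randomized exponent remains open, as does a version of Scheme 1 that moves many coordinates at once. We have not treated nonconvex losses, stochastic gradients, channel noise, or the uplink cost of the information used for selection.

## References

[1] J. Zhang, N. Li, and M. Dedeoglu, "Federated learning over wireless networks: A band-limited coordinated descent approach," arXiv:2102.07972, 2021.

[2] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," *NeurIPS*, 2018.

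[3] S. P. Karimireddy, Q. Rebjock, S. U. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," *ICML*, 2019.

[4] C. D. Dang and G. Lan, "Stochastic block mirror descent methods for nonsmooth and stochastic optimization," *SIAM J. Optim.*, 2015.

[5] O. Fercoq and P. Richtárik, "Smooth minimization of nonsmooth functions with parallel coordinate descent methods," arXiv:1309.5885, 2013.

[6] N. Ivkin et al., "Communication-efficient distributed SGD with sketching," arXiv:1903.04488, 2019.

[7] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

[8] J. Nutini et al., "Coordinate descent converges faster with the Gauss-Southwell rule than random selection," *ICML*, 2015.

[9] S. U. Stich, A. Raj, and M. Jaggi, "Approximate steepest coordinate descent," *ICML*, 2017.

[10] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, 2021.

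[11] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," *NeurIPS*, 2022.

[12] R. Islamov, Y. As, and I. Fatkhullin, "Safe-EF: Error feedback for nonsmooth constrained optimization," *ICML*, 2025.

[13] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[14] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[18] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," *COLT*, 2022.

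[19] A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Optimal stable nonlinear approximation," *Found. Comput. Math.*, 2022.

[20] E. A. J. F. Peters and G. de With, "Rejection-free Monte Carlo sampling for general potentials," *Phys. Rev. E*, 2012.

[21] J. Bierkens, P. Fearnhead, and G. Roberts, "The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data," *Ann. Statist.*, 2019.

[22] A. T. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Math. Oper. Res.*, 2006.

[23] Q. Fu and A. Wibisono, "Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time," 2025.

[24] R. Alweiss, Y. P. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," *STOC*, 2021.

[25] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, 1987.

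[26] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR*, 1977.

[27] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[28] L. Devroye, "A note on the height of binary search trees," *J. ACM*, 1986.

## Appendix: Proofs

By rescaling we take $R=1$. In the lower bounds, $G$ or $L$ is an absolute constant, which affects only the constants in the statements. We delete rounds in which nothing changes, so a method of cost $N$ visits at most $N+1$ models.

### A. Hiding a Direction from Any Small Set of Coordinates

Kashin's theorem [26] gives an absolute constant $c_0\in(0,1]$ and, for every $d$, a subspace $V\subseteq\mathbb R^d$ of dimension at least $d/2$ on which $\|v\|_1\ge c_0\sqrt d\|v\|$. Let $P$ be the orthogonal projection onto $V$, and let $D(x)=\|x-Px\|$. Set
$$s=\lfloor c_0^2d/8\rfloor,\qquad C_0=4/c_0,\qquad C_1=1+C_0 .$$

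**Lemma 1.** *If $\delta$ has at most $2s$ nonzero entries, then $\|\delta\|\le C_0D(\delta)$.*

*Proof.* We have
$$c_0\sqrt d\,(\|\delta\|-D(\delta))\le\|P\delta\|_1\le\|\delta\|_1+\sqrt d\,D(\delta)\le\tfrac{c_0}2\sqrt d\,\|\delta\|+\sqrt d\,D(\delta).$$
Rearranging gives the claim. ∎

**Lemma 2.** *Let $X$ be a nonempty set of at most $n$ vectors in the unit ball. Let $V'\subseteq V$ be a subspace of dimension at least $d/4$, and let $\eta=6C_1\sqrt{\ln(4n)/d}$. There is a unit vector $u\in V'$, with $|\langle u,x\rangle|\le\eta$ for all $x\in X$, that has the following property. For every set $S$ of at most $s$ coordinates, there is a vector $b$ such that*
$$b_j=0\ \ (j\in S),\qquad Pb=u,\qquad\|b\|\le C_1,\qquad|\langle b,x\rangle|\le\eta\ \ (x\in X).\tag{2}$$

*Proof.* For $v\in V$ and $s$-sparse $\delta$, put $\Phi(v+\delta)=v$. If $z=v+\delta$ and $z'=v'+\delta'$, Lemma 1 gives
$$\|\delta-\delta'\|\le C_0D(z-z')\le C_0\|z-z'\|.$$
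Hence $\Phi$ is well defined and $C_1$-Lipschitz. By Kirszbraun's theorem, it extends to a $C_1$-Lipschitz map $\mathbb R^d\to\mathbb R^d$.

Let $\mathcal K$ be the convex hull of the points $\pm x$ and $\pm Px$ for $x\in X$. Let $\xi$ be a standard Gaussian vector, and let $\xi'$ be its projection onto $V'$. The Sudakov–Fernique inequality [27] states that a centered Gaussian process with smaller increment variances has a smaller expected supremum. It gives
$$\mathbb E\sup_{\mu\in\mathcal K}\langle\xi',\Phi(\mu)\rangle\le C_1\,\mathbb E\sup_{\mu\in\mathcal K}\langle\xi,\mu\rangle\le C_1\sqrt{2\ln(4n)}.$$
The norm and direction of $\xi'$ are independent, and $\mathbb E\|\xi'\|\ge\sqrt d/4$. So some unit vector $u\in V'$ satisfies $\langle u,\Phi(\mu)\rangle\le\eta$ for all $\mu\in\mathcal K$.

Fix $S$, and define the sublinear function
$$p(z)=\inf_{t>0,\ \mu\in\mathcal K}\big(t\eta+C_1\|z-t\mu\|\big).$$
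Let $z=v+\delta$, with $v\in V$ and $\delta$ supported on $S$. For all $t>0$ and $\mu\in\mathcal K$,
$$\langle u,v\rangle=t\langle u,\Phi(z/t)\rangle\le t\eta+C_1\|z-t\mu\|.$$
Thus the linear functional $v+\delta\mapsto\langle u,v\rangle$ is dominated by $p$. By the Hahn–Banach theorem, it extends to a functional $\langle b,\cdot\rangle\le p$ on $\mathbb R^d$.

The extension property gives $b_j=0$ on $S$ and $Pb=u$. The bounds $p(z)\le C_1\|z\|$ and $p\le\eta$ on $\mathcal K$ give the rest of (2). Finally, $|\langle u,x\rangle|=|\langle b,Px\rangle|\le\eta$ for $x\in X$. ∎

**Common setup for Theorem 1.** Fix an integer $m\ge1$ and let $d\ge Cm^3\ln(2m)$. Consider a deterministic method that is stopped before its cost exceeds $ms$. We use Lemma 2 with $n=3md$. For large $C$,
$$\eta\le\tfrac1{12}(m+1)^{-3/2}\qquad\text{and}\qquad m\le d/4.\tag{3}$$

Call a visited model *near* if its norm is at most $2$, and *far* otherwise. We divide the near models into *epochs*. An epoch begins at a near model, called its *anchor*. It contains the subsequent near models for as long as at most $s$ distinct coordinates have been changed since the anchor. The next near model begins a new epoch. There are at most $m$ epochs.

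At the anchor of epoch $i$, we choose $u_i$ by Lemma 2. We take $V'=V\cap\{u_1,\dots,u_{i-1}\}^\perp$ and let $X$ contain $w/2$ for every near model $w$ so far, including the anchor.

Suppose that $b$ is supplied by (2) for the coordinates changed between the anchor and some model of epoch $i$. Then $\langle b,\cdot\rangle$ is constant on the models of the epoch up to that one. Consequently,
$$|\langle b,w\rangle|\le2\eta\quad\text{for all near models }w\text{ up to and including that one}.\tag{4}$$

### B. Proof of Theorem 1(a)

The loss is a maximum of affine pieces, which are created during the run. The first piece is the constant $-m^{-1/2}$. At each model $w_t$ we create
$$n_t(x)=5C_1\big(\langle \hat w_t,x\rangle-1\big)-1,$$
where $\hat w_t=w_t/\|w_t\|$, or any unit vector if $w_t=0$. If $w_t$ is near and lies in epoch $i$, we also take $b_t$ from (2) for the coordinates changed since the anchor, and create
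$$\ell_t(x)=\langle b_t,x-w_t\rangle-5\eta i .$$
We answer with the value and slope of the earliest piece that is maximal at $w_t$ among those created so far. Let $f$ be the maximum of all pieces at the end of the run. It is $5C_1$-Lipschitz and has at most $2ms+3$ pieces.

*Consistency.* We check that no piece created at a time $t'>t$ exceeds the answer at $w_t$. First, $n_{t'}(w_t)\le n_t(w_t)$. For $\ell_{t'}$ there are three cases.

- If $w_t$ is far, then $\ell_{t'}(w_t)\le C_1(\|w_t\|+2)<n_t(w_t)$.
- If both models lie in epoch $i$, then $b_{t'}$ vanishes on the support of $w_t-w_{t'}$. So $\ell_{t'}(w_t)=-5\eta i=\ell_t(w_t)$.
- If $w_t$ lies in epoch $i$ and $w_{t'}$ in a later one, then (4) gives $\ell_{t'}(w_t)\le4\eta-5\eta(i+1)<\ell_t(w_t)$.

Hence all answers agree with $f$ and with the oracle that returns the slope of the earliest maximal piece.

*Gap.* Let $x^*=-m^{-1/2}\sum_iu_i$, so that $x^*\in V$ and $\|x^*\|\le1$. Then $n_t(x^*)\le-1$. Since $Pb_t=u_i$, (4) gives
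$$\ell_t(x^*)\le-m^{-1/2}+2\eta-5\eta .$$
Thus $x^*$ is a minimizer and $f^*=-m^{-1/2}$.

Far models have $f>0$. By (3), near models have $f\ge-5\eta m\ge-\frac12m^{-1/2}$. Every visited model therefore has gap at least $\frac12m^{-1/2}$. Choosing $m=\lfloor c\kappa^2\rfloor$ shows that $N_{\rm det}>ms=\Omega(d\kappa^2)$. ∎

### C. Proof of Theorem 1(b)

When epoch $i$ has ended, we take a single vector $b_i$ from (2) for all the coordinates changed within that epoch. When choosing $u_i$, we also include $b_j/C_1$ in $X$ for all $j<i$. After the run, we choose any missing vectors among $u_1,\dots,u_{m+1},b_1,\dots,b_m$ in the same way. For these, $S=\emptyset$ and $X$ includes $w/2$ for all near models $w$.

Let $a=(m+1)^{-1/2}$, and define the links
$$\ell_0(x)=a-\langle u_1,x\rangle,\qquad\ell_i(x)=\langle b_i-u_{i+1},x\rangle\quad(1\le i\le m).$$
Put
$$A(x)=\frac12\sum_{i=0}^m\big(\ell_i(x)-4\eta\big)_+^2+\frac12D(x)^2 .$$

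*Smoothness.* We have $\|b_i\|\le C_1$ and $|\langle b_i,b_j\rangle|\le C_1\eta$ for $i\ne j$. By (3) and Gershgorin's theorem,
$$\sum_ib_ib_i^\top\preceq2C_1^2I.\tag{5}$$
The $u_i$ are orthonormal, so $A$ is convex and $L_0$-smooth with $L_0=7C_1^2$. At the unit vector $x^*=a\sum_{i=1}^{m+1}u_i$, all links vanish. Hence $A(x^*)=0$ and $0\le A(x)\le\frac{L_0}2(\|x\|+1)^2$.

To deal with far models, let $B(x)=3L_0(\|x\|^2-2)$. Let $\chi(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$. Define
$$f=A+\chi(B-A).$$
This expression is convex and nondecreasing in $(A,B)$, so $f$ is convex. Also $f\ge A\ge0$ and $f(x^*)=0$.

For $\|x\|\ge2$ we have $B-A\ge1$, so $f=B$ there. On the ball $\|x\|\le2$, the gradients of $A$ and $B$ are bounded by absolute constants. It follows that $\nabla f=\nabla A+\chi'(B-A)(\nabla B-\nabla A)$ is Lipschitz on $\mathbb R^d$ with an absolute constant.

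*Consistency.* Far models are answered from $B$. Let $w$ lie in epoch $i$, and let $j\ge i$. Then $|\langle b_j,w\rangle|\le2\eta$ by (4) or (2), and $|\langle u_{j+1},w\rangle|\le2\eta$ by Lemma 2. So $\ell_j(w)\le4\eta$, and link $j$ contributes neither to $A(w)$ nor to $\nabla A(w)$. The answers in epoch $i$ thus involve only $\ell_0,\dots,\ell_{i-1}$, which are known at its anchor.

*Gap.* Far models have $f=B\ge6L_0$. Let $w$ be a near model. Since $b_i-u_i$ is the projection of $b_i$ onto $V^\perp$, (5) gives
$$\sum_{i=0}^m\ell_i(w)=a-\langle u_{m+1},w\rangle+\sum_{i=1}^m\langle b_i-u_i,w\rangle\ge a-2\eta-C_1\sqrt{2m}\,D(w).$$
On the other hand, $D(w)\le\sqrt{2A(w)}$, and by Cauchy–Schwarz
$$\sum_{i=0}^m\ell_i(w)\le4\eta(m+1)+\sqrt{2(m+1)A(w)}.$$
Combining these with (3) yields $a/2\le3C_1\sqrt{2(m+1)A(w)}$. Therefore
$$f(w)\ge A(w)\ge\frac1{72C_1^2(m+1)^2}.$$
Choosing $m=\lfloor c\sqrt{\kappa_L}\rfloor$ completes the proof. ∎

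### D. Proof of Theorem 2

Consider one phase. Write $z=(w,r)$ and
$$H(z)=F(w)+\tfrac\Delta2\|r\|^2,\qquad\pi=e^{-H/\theta},\qquad\Lambda^\pm=\Delta\sum_j|r_j|h_j^\pm .$$
The total take-off rate is $\Lambda^-$. Since $\|g\|\le2$,
$$\Lambda^-\le\frac\Delta\theta\big(\|r\|^2+3\|r\|\big).\tag{6}$$
Also $\|r(t)\|\le\|r(0)\|+2t$, so there are almost surely finitely many flights.

**Lemma 3.** *If the density of $z(0)$ is at most $\Gamma\pi$, then the density of $z(t)$ is at most $\Gamma\pi$ for every $t$.*

*Proof.* By (1), $h_j^+-h_j^-=\langle g,e^j\rangle/\theta$. This gives two identities. Along a line in direction $e^j$, parametrized by length $y$, we have almost everywhere
$$\tfrac d{dy}\ln\pi=h_j^--h_j^+.\tag{7}$$
While $w$ is at rest,
$$\tfrac d{dt}\ln\pi=\tfrac\Delta\theta\langle r,g\rangle=\Lambda^+-\Lambda^-.\tag{8}$$

Let $\mathcal Jp$ be the density of landings per unit time when the state has density $p$. By (7), the contribution of coordinate $j$ to $\mathcal J\pi$ at position $y$ on such a line is
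$$\begin{aligned}
&\Delta|r_j|\,h_j^+(y)\int_{-\infty}^yh_j^-(x)\,\pi(x)\,e^{-\int_x^yh_j^+}dx\\
&\qquad=\Delta|r_j|\,h_j^+(y)\,\pi(y)\int_{-\infty}^yh_j^-(x)\,e^{-\int_x^yh_j^-}dx .
\end{aligned}$$
The last integral equals $1$, because $h_j^-\ge d^{-1/2}/\theta$. Hence $\mathcal J\pi=\Lambda^+\pi$.

Let $\mathcal S_tp$ be the density after resting for time $t$, with the trajectories that take off removed. The map $(w,r)\mapsto(w,r-tg(w))$ preserves volume. Writing $z_t=(w,r+tg(w))$ and using (8),
$$\mathcal S_tp(z)=p(z_t)\,e^{-\int_0^t\Lambda^-(z_u)du}=\frac{p(z_t)}{\pi(z_t)}\,\pi(z)\,e^{-\int_0^t\Lambda^+(z_u)du}.$$
It follows that
$$\mathcal S_t\pi+\int_0^t\mathcal S_u\mathcal J\pi\,du=\pi.\tag{9}$$

Let $p_t^k$ be the density of $z(t)$ on the event of at most $k$ flights, with $p_t^{-1}=0$. Splitting at the last flight gives
$$p_t^k=\mathcal S_tp_0+\int_0^t\mathcal S_u\mathcal Jp_{t-u}^{k-1}\,du .$$
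Both operators are linear and positive. By (9) and induction, $p_t^k\le\Gamma\pi$. Now let $k\to\infty$. ∎

**Lemma 4.** *Suppose that $F(\bar w)\le1$ almost surely and $\mathbb EF(\bar w)\le\Delta$. Then the output $\bar w'$ of the phase satisfies $F(\bar w')\le1$ and $\mathbb EF(\bar w')\le0.98\Delta$. The expected number of flights is at most $320/\theta$.*

*Proof.* We first bound $H$. Let $\rho=\Delta/400$, and let $\omega_d$ be the volume of the unit ball. Given $\bar w$, Lemma 3 applies with
$$\Gamma=\frac{e^{(F(\bar w)+2\rho)/\theta}}{\omega_d\rho^d}\Big(\frac\Delta{2\uppi\theta}\Big)^{d/2},$$
where $\uppi=3.14\ldots$ is the usual constant.

Put $\theta'=1000\theta$, so that $d\theta'\le1/2$. Recall that $F\ge(\|w\|-1)_+$. With $E$ a unit exponential variable,
$$\int e^{-F/\theta'}dw\le\omega_d\,\mathbb E(1+\theta'E)^d\le\frac{\omega_d}{1-d\theta'}\le2\omega_d .$$
For $\beta=1/\theta-1/\theta'=0.999/\theta$, we obtain
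$$\mathbb E\big[e^{\beta H(z(t))}\mid\bar w\big]\le\Gamma\int e^{-H/\theta'}dz\le e^{(F(\bar w)+2\rho)/\theta}(64/\rho)^d\le e^{(F(\bar w)+0.008\Delta)/\theta}.$$
Since $\beta\ge1$, Jensen's inequality gives, for all $t$,
$$\mathbb EH(z(t))\le1.01\Delta,\qquad\mathbb Ee^{H(z(t))}\le e^{1.01}.\tag{10}$$
In particular $\mathbb E\|r(t)\|^2\le2.02$. Moreover, $\|w-x^*\|^2\le(2+H)^2\le4e^H$. By Cauchy–Schwarz,
$$\big|\mathbb E\langle r(\tau),w(\tau)-x^*\rangle\big|\le5.\tag{11}$$

Next define the time averages
$$\alpha=\frac1\tau\int_0^\tau\mathbb EF(w(t))\,dt,\qquad q=\frac1\tau\int_0^\tau\mathbb E\|r(t)\|^2dt .$$
By (10),
$$\alpha+\tfrac\Delta2q\le1.01\Delta.\tag{12}$$
By (6), the number $J$ of flights satisfies $\theta\,\mathbb EJ\le\Delta\tau(q+3\sqrt q)$. Since $q\le2.02$ and $\Delta\tau=50$, this gives $\mathbb EJ\le320/\theta$.

Now follow the quantity $\langle r,w-x^*\rangle$, which has mean zero at time $0$. While $w$ is at rest, its derivative is $-\langle g(w),w-x^*\rangle\le-F(w)$. In a flight it increases by $|r_j|\ell$. The conditional mean of this increase is at most $\theta$, because $h_j^+\ge|r_j|/\theta$. With (11), we get $\tau\alpha\le5+\theta\,\mathbb EJ$, that is,
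$$\alpha\le\Delta\,\big(0.1+q+3\sqrt q\big).\tag{13}$$

If $\alpha>0.98\Delta$, then (12) gives $q<0.06$, and (13) gives $\alpha<0.9\Delta$. This is a contradiction, so $\alpha\le0.98\Delta$. Finally, $F(\bar w')$ is at most $F(\bar w)$ and at most the time average of $F(w(t))$. ∎

**Lemma 5.** *Each flight can be carried out exactly with $O(\ln(2d))$ expected single-coordinate updates.*

*Proof.* We may write $\ell=\min(\ell_1,\ell_2)$. Here $\ell_1$ is exponential with rate $(|r_j|+d^{-1/2})/\theta$, and $\ell_2$ is the first point of an independent Poisson process with intensity
$$\varphi(y)=\langle g(w+ye^j),e^j\rangle_+/\theta .$$
By convexity, $\varphi$ is nondecreasing, and it is at most $2/\theta$.

Draw $\ell_1$, and scatter a unit-intensity Poisson process in $[0,\ell_1]\times[0,2/\theta]$. The expected number of points is at most $2\sqrt d$. We need the leftmost point below the graph of $\varphi$, and we set $\ell=\ell_1$ if there is none.

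Take the lowest remaining point $(y,\zeta)$ and move the model to $w+ye^j$, which reveals $\varphi(y)$.

- If $\zeta\le\varphi(y)$, record $y$, and discard this point and all points to its right.
- Otherwise, discard this point and all points to its left. By monotonicity, none of them is below the graph.

Repeat until no point remains. The last recorded value is the required one.

The tested points form a downward path in the binary search tree obtained by inserting the abscissae in order of increasing height. This order is uniformly random. A random binary search tree on $k$ keys has expected height $O(\ln(k+2))$ [28], so Jensen's inequality bounds the expected number of tests by $O(\ln(2d))$. One more update moves the model to the landing point. ∎

Take-off times and the memory are computed from the subgradient at the resting point, at no cost. Reaching the initial point of a phase costs at most $d$ updates, as does reaching the final answer. By Lemmas 4 and 5, a phase has expected cost $O\big(d\Delta^{-1}\ln(2/\Delta)\ln(2d)\big)$. The levels decrease geometrically, so the total expected cost is $O(d\kappa\ln\kappa\ln(2d))$.

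By Lemma 4 and induction, the final point has $\mathbb EF\le\epsilon/10$. Stop the method when its cost reaches ten times the bound on the expected cost. By Markov's inequality, it succeeds with probability at least $0.8$. ∎

### E. Proof of Theorem 3

Take $G=1$. After redundant pieces are discarded, all slopes $a_k$ have norm at most $1$. Let
$$T=\lceil4\kappa^2\rceil,\qquad\lambda=\frac{\epsilon}{\sqrt{8\ln(40nT)}}.$$
Run $T$ steps from $x_0=0$ with step size $T^{-1/2}$. The standard regret bound for projected subgradient steps gives
$$\frac1T\sum_t\langle g_t,x_t-x^*\rangle\le T^{-1/2}\le\epsilon/2,$$
where $g_t$ is the subgradient at $w_t$.

Given the past, Hoeffding's inequality yields
$$\mathbb P\big(\langle a_k,w_t-x_t\rangle>\epsilon/4\big)\le e^{-\epsilon^2/(8\lambda^2)}=\frac1{40nT}.$$
With probability at least $39/40$, none of these events occurs. Each $g_t$ is a convex combination of the slopes, so in that case
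$$f(w_t)-f^*\le\langle g_t,w_t-x^*\rangle\le\langle g_t,x_t-x^*\rangle+\epsilon/4 .$$
The best $w_t$ then has gap at most $3\epsilon/4$, and the method returns to it at the end.

The expected number of nonzero entries of $w_t$ is at most $\mathbb E\|x_t\|_1/\lambda\le\sqrt d/\lambda$. All the moves, including the last one, therefore take $O(T+T\sqrt d/(\lambda K))$ rounds in expectation. Stopping at ten times this bound adds at most $0.1$ to the failure probability. ∎

### F. Proof of Theorem 4

Let $m$ be a large integer, let $d\ge Cm^4\ln m$, and put $\sigma=m^{-3/2}/4$. Choose $m$ mutually orthogonal subspaces of $V$, each of dimension $\lfloor d/(2m)\rfloor$. Draw $u_i$ uniformly from the unit sphere of the $i$-th subspace, independently for each $i$.

Write $y_0=m^{-1/2}=4m\sigma$ and $y_i(x)=\langle u_i,x\rangle$. Define
$$f(x)=\max\Big\{8C_0D(x),\ \ 4(\|x\|-1),\ \ \max_{0\le i<m}\big(y_i(x)-y_{i+1}(x)-\sigma\big)\Big\}.$$
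We call the terms in the inner maximum links. The oracle returns a fixed subgradient of the first maximal term, in the order listed.

The function $f$ is convex, nonnegative and $8C_0$-Lipschitz. It vanishes at the unit vector $m^{-1/2}\sum_iu_i$. For $\|x\|>2$, every link is at most $2\|x\|<4(\|x\|-1)$.

Fix a method with budget $N\le dm$. We run it against a simulated oracle, which keeps a counter $i$ that starts at $1$. Suppose that $i<m$ and the current model $w$ satisfies
$$\|w\|\le2\qquad\text{and}\qquad y_i(w)>\tfrac34\sigma+8C_0D(w).\tag{14}$$
Then we call $w$ the $i$-th *crossing* and increase $i$ by one. In all cases, the simulated oracle then answers using the first two terms and links $0,\dots,i-1$ only.

Let $\mathcal G$ be the following event: every visited model $w$ with $\|w\|\le2$ has $|y_j(w)|\le\sigma/4$ for all $j$ larger than the value of the counter when $w$ was chosen.

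While the counter is below $j$, the run depends only on the seed and on $u_1,\dots,u_{j-1}$. A uniform unit vector $u$ in dimension $k$ satisfies $\mathbb P(|\langle u,x\rangle|>t\|x\|)\le2e^{-ckt^2}$ for every fixed $x$ [27]. Therefore
$$\mathbb P(\mathcal G^c)\le2(N+1)\,m\,e^{-cd/m^4}\le0.1 .$$

*The simulation is faithful on $\mathcal G$.* At a model of norm more than $2$, no link is maximal. Consider a model of norm at most $2$, with the counter equal to $i<m$ when it was chosen. Links with index above $i$ are at most $-\sigma/2$. If (14) fails, link $i$ is at most $8C_0D(w)$. So the omitted links never change the answer, and the simulated run is the real one.

*Crossings are expensive on $\mathcal G$.* Let $p_i$ be the $i$-th crossing, and put $\zeta_i=y_i(p_i)\in(\frac34\sigma,2]$. Suppose that $p_i$ and $p_{i+1}$ differ in at most $s$ coordinates. Using $y_{i+1}(p_i)\le\sigma/4$, Lemma 1 and (14), we get
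$$\tfrac23\zeta_{i+1}\le\zeta_{i+1}-\tfrac\sigma4\le\|p_{i+1}-p_i\|\le C_0\big(D(p_i)+D(p_{i+1})\big)\le\tfrac18(\zeta_i+\zeta_{i+1}).$$
Hence $\zeta_{i+1}\le\zeta_i/4$. This cannot happen $\lceil\log_4(3/\sigma)\rceil$ times in a row. Raising the counter to $m$ therefore costs at least
$$s\Big\lfloor\frac{m-2}{\lceil\log_4(3/\sigma)\rceil}\Big\rfloor\ge\frac{c\,dm}{\ln m}.$$

If $N$ is smaller than this, the counter stays below $m$ on $\mathcal G$. Every visited model of norm at most $2$ then has $y_m\le\sigma/4$, so its largest link is at least
$$\frac{4m\sigma-\sigma/4}{m}-\sigma\ge2\sigma .$$
Models of larger norm have $f>4$.

Thus the gap is at least $2\sigma$ with probability at least $0.9$. By averaging, the same holds for some fixed choice of $u_1,\dots,u_m$. Choosing $m=\lfloor c\kappa^{2/3}\rfloor$ proves the theorem. ∎
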